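# The Exact Worst-Case Stationary Loss of Quasi-Hyperbolic Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-hyperbolic momentum (QHM) mixes the current stochastic gradient with a momentum buffer through a weight $\nu$. On quadratics, an intermediate $\nu$ is known to lower the stationary loss. We determine what this gain costs on nonconvex objectives, for isotropic Gaussian noise and a vanishing learning rate $\alpha$ proportional to $1-\beta$. For $0<\nu<1$ and objectives with $N$ local minima, the worst-case stationary excess loss is exactly the fraction $1-(1-\nu)^{N-1}$ of the depth of the landscape. For $L$-smooth objectives with small $\eta=\alpha L/(1-\beta)$, the fraction is asymptotic to $1-\exp(-(N-1)\nu(1-\nu)\eta^2)$, uniformly in $N$. The upper bounds hold in every dimension and extend to any number of buffers. In the matching examples the algorithm settles at the worst local minimum. We also compute the optimal convergence rate of QHM for each $\nu$, which proves a conjecture of Gitman, Lang, Zhang and Xiao.

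## 1 Introduction

Consider minimizing $F:\mathbb R^n\to\mathbb R$ from stochastic gradients $g^k=\nabla F(x^k)+\xi^k$. The QHM method of Ma and Yarats [14] is

$$d^k=(1-\beta)g^k+\beta d^{k-1},\qquad x^{k+1}=x^k-\alpha\big[(1-\nu)g^k+\nu d^k\big].\tag{1}$$

It reduces to stochastic gradient descent (SGD) at $\nu=0$ and to the normalized stochastic heavy ball method (SHB) at $\nu=1$.

Gitman, Lang, Zhang and Xiao [7] studied (1) with constant parameters on quadratics. They showed that the stationary loss does not depend on $\beta$ or $\nu$ to first order in $\alpha$. At second order, an intermediate $\nu$ is best when $\beta$ is large. Their experiments suggested that the quadratic picture carries over qualitatively to other losses. They also conjectured that the best convergence rate improves monotonically with $\nu$.

This paper asks how far the benefit of an intermediate $\nu$ can be pushed, and what is lost in exchange.

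### 1.1 Contributions and outline

- In Section 3, we identify the optimal rate on quadratics as a root of an explicit quartic, and prove the conjecture of [7]. No fixed $\nu<1$ gives acceleration.
- In Section 4, we prove the main result. On quadratics, QHM can reduce the stationary loss of SGD by the factor $1-\nu$, and no further. On a landscape with $N$ local minima, it is guaranteed to descend the fraction $(1-\nu)^{N-1}$ of the available depth, and no larger fraction. We also give a curvature-dependent guarantee that is sharp for both small and large curvature.

Section 5 discusses consequences for tuning. All proofs are in the appendices.

## 2 Related work

**Local convergence rate.** The optimal rates at $\nu=0$ and $\nu=1$ are classical [17], and the optimal tuning of Nesterov's method on quadratics appears in [10]. Lee, Zummo and Wu [9] optimize the heavy-ball rate at fixed $\beta$. For fixed intermediate $\nu$, the evidence in [7] is numerical. Our proof uses the root conditions in the form given by Mohammadi, Razaviyayn and Jovanović [16].

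**Stationary analysis on quadratics.** Stationary covariances of momentum methods are computed in [7, 11, 13]. Their trade-off with the rate is studied in [16, 20]. These results concern a single well.

**Stationary analysis with several minima.** Azizian et al. [1] describe the long-run distribution of SGD through Freidlin–Wentzell theory [4]. Under isotropic Gaussian noise, the diffusion limits of SGD and SHB have Gibbs laws, which concentrate on global minima [8]. For SHB, see also [6]. The closest work with gradient memory is by Gadat, Panloup and Pellegrini [5]. Their noise acts directly on the position, and they give sufficient conditions for concentration on the global minimum. We take from Puhalskii [18] the idea of combining subsequential large deviation limits with flux balance across cuts, and prove the version needed here.

**Friction with memory.** In physical terms, QHM has retarded friction and white noise, so it violates the fluctuation–dissipation relation. Such violations are known to make activation energies depend on the shape of a barrier [15, 19]. Our asymmetric wells come from this literature on ratchets, and our small-curvature correction is analogous to the weak-color expansion in [2]. The failure of the Gibbs law is therefore to be expected. The contribution here is a guarantee over all landscapes in all dimensions, together with its exact worst case.

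## 3 Local convergence rate

Run (1) without noise on quadratics with spectrum in $[\mu,L]$, and let $\kappa=L/\mu>1$. Following [7], let $R^*(\nu,\kappa)$ be the infimum of the worst-case spectral radius over $\alpha>0$ and $\beta\in[0,1)$.

**Theorem 1.** *For $\nu\in[0,1]$, the rate $R^*(\nu,\kappa)$ is the unique $\rho\in\big[\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\frac{\kappa-1}{\kappa+1}\big]$ that satisfies*

$$\nu=\frac{4\rho\,[\kappa(1-\rho)-(1+\rho)]^2}{(\kappa-1)(1-\rho)^2(1+\rho)\,[\kappa(3\rho-1)+1+\rho]}.\tag{2}$$

*It is strictly decreasing in $\nu$, and it is attained by parameters with*

$$1-\beta=\alpha\mu\big(1+\sqrt{\nu\beta}\big)^2.\tag{3}$$

*For fixed $\nu<1$, we have $\kappa\,(1-R^*(\nu,\kappa))\to2/(1-\sqrt\nu)$ as $\kappa\to\infty$.*

Since (2) is a quartic equation, $R^*$ can be expressed in radicals. The existence of an analytic formula was doubted in [7].

Relation (3) describes critical damping at curvature $\mu$. At $\nu=1$ it is the tuning recommended in [7, Section 6]. Keeping (3) while the learning rate is reduced makes $1-\beta$ asymptotically proportional to $\alpha$. We study this regime next.

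## 4 Stationary analysis

We allow several buffers, as in aggregated momentum [12]:

$$d_i^k=(1-\beta_i)g^k+\beta_id_i^{k-1},\qquad x^{k+1}=x^k-\alpha\Big[\nu_0g^k+\sum_{i=1}^m\nu_id_i^k\Big],\qquad \beta_i=1-\gamma_i\alpha.\tag{4}$$

The weights $\nu_0\ge0$ and $\nu_1,\dots,\nu_m>0$ sum to one, and the $\gamma_i>0$ are distinct. All of these stay fixed as $\alpha\to0$. QHM is the case $m=1$, $\nu_1=\nu$, $\gamma_1=\gamma$, and SGD is the case $m=0$.

**Assumption 1.**

1. $\nabla F$ is $L$-Lipschitz and has finitely many zeros.
2. As $|x|\to\infty$, we have $F(x)\to\infty$ and $\liminf|\nabla F(x)|>0$.
3. The $\xi^k$ are i.i.d. centered Gaussian vectors with covariance $\sigma^2\mathrm{Id}$, where $\sigma>0$.

For small $\alpha$, the iteration then has a unique stationary distribution $\pi_\alpha$ (Lemma 4).

Our bounds depend on the method through its *friction* $G$, defined by

$$M(\omega)=\Big(\nu_0+\sum_{i=1}^m\frac{\nu_i\gamma_i}{\gamma_i+\mathrm i\omega}\Big)^{-1},\qquad G(\omega)=\operatorname{Re}M(\omega).$$

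By Lemma 1, $G$ is nondecreasing on $[0,\infty)$, with $G(0)=1$ and a finite limit $G(\infty)$. This limit is $1/\nu_0$ when $\nu_0>0$. With the convention $1/\gamma_0=0$,

$$G(\omega)=1+\chi\omega^2+O(\omega^4),\qquad \chi=\sum_{i=0}^m\frac{\nu_i}{\gamma_i^2}-\Big(\sum_{i=0}^m\frac{\nu_i}{\gamma_i}\Big)^2.\tag{5}$$

Thus $\chi$ is the variance of the memory lengths. It vanishes only for SGD and SHB, where $G\equiv1$. For QHM, with $\eta=\alpha L/(1-\beta)=L/\gamma$,

$$G(L)=\frac{1+(1-\nu)\eta^2}{1+(1-\nu)^2\eta^2},\qquad \chi L^2=\nu(1-\nu)\eta^2 .$$

A routine computation gives the gain available on quadratics.

**Proposition 1.** *Let $F(x)=\frac12x^TAx$, where $A$ is symmetric with eigenvalues $\lambda_j>0$. Then*

$$\mathbf E_{\pi_\alpha}F=\frac{\alpha\sigma^2}{4}\sum_j\theta(\lambda_j)+o(\alpha),$$

*where $1/G(\infty)\le\theta\le1$ and $\theta(\lambda)\to1/G(\infty)$ as $\lambda\to\infty$. For QHM, $\theta(\lambda)=\frac{\gamma+(1-\nu)^2\lambda}{\gamma+(1-\nu)\lambda}$.*

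Now let $F$ have $N\ge2$ local minima and minimum value $F_*$. Let $H$ be the level at which all its wells merge:

$$H=\inf\{h:\text{all local minima lie in one connected component of }\{F<h\}\}.$$

We call $H-F_*$ the *depth* of the landscape, and define the relative excess loss

$$e(F)=\limsup_{\alpha\to0}\frac{\mathbf E_{\pi_\alpha}F-F_*}{H-F_*}.$$

Let $e_N(L)$ be the supremum of $e(F)$ over all dimensions and all $F$ with $N$ local minima that satisfy Assumption 1 with constant $L$.

**Theorem 2.** *For every method (4), every $N\ge2$ and every $L>0$,*

$$e_N(L)\le1-G(L)^{-(N-1)}.$$

For SGD and SHB, this recovers concentration on the global minima. For every other method, the next theorem gives a matching lower bound.

**Theorem 3.** *Suppose $\chi>0$. The ratio*

$$\inf_{N\ge2}\ \frac{e_N(L)}{1-G(L)^{-(N-1)}}$$

*tends to $1$ as $L\to0$. If $\nu_0>0$, it also tends to $1$ as $L\to\infty$. For all $L$, it is at least a positive constant that depends only on the method.*

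*These lower bounds come from piecewise quadratic functions of one variable on which $\pi_\alpha$ converges to the point mass at the worst local minimum.*

In particular, $\sup_Le_N(L)=1-\nu_0^{N-1}$ whenever $\nu_0>0$, however many buffers are used. For QHM we obtain the two formulas in the abstract.

**Corollary 1.** *For QHM with $0<\nu<1$,*

$$\sup_{L>0}e_N(L)=1-(1-\nu)^{N-1}.$$

*Moreover, uniformly in $N\ge2$,*

$$e_N(L)=(1+o(1))\Big[1-e^{-(N-1)\nu(1-\nu)\eta^2}\Big]\qquad\text{as }\eta\to0.$$

The mechanism is as follows. Climbing a gentle slope of height $D$ has large deviation cost about $D$, while climbing a steep one can cost nearly $G(L)D$. A shallow well behind a steep wall can therefore hold more mass than a deeper neighbor, and this effect compounds along a chain of wells. In our examples, all local minima have identical neighborhoods up to translation and an additive constant. The selection therefore cannot be read off from their local geometry.

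## 5 Some practical implications

**The local gain and the global price share one constant.** Take any method (4) with $\nu_0>0$. Its best reduction factor on quadratics is $\nu_0$, and its guaranteed fraction of the depth is $\nu_0^{N-1}$. Adding buffers cannot improve one without worsening the other.

**The price can be large.** For the weight $\nu=0.7$ recommended in [14], the worst-case excess is 70% of the depth with two minima and more than 99% with five. By Theorem 1, the same weight speeds up gradient descent by a factor that tends to about $6.1$ as $\kappa\to\infty$.

**There is a safe range.** For small $\eta$, the relative gain at curvature $L$ is about $\nu(1-\nu)\eta$, while the price is of second order in $\eta$. For fixed $\nu\in(0,1)$, the worst-case excess tends to zero exactly when $\alpha L/(1-\beta)=o(N^{-1/2})$.

## 6 Conclusion

We have found the optimal rate of QHM for every $\nu$, and its exact worst-case stationary loss for every number of local minima. Two cases are determined only up to a method-dependent constant: intermediate values of $L$, and large $L$ for several buffers with $\nu_0=0$.

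The stationary results take $\alpha\to0$ for a fixed objective, where reaching stationarity can take exponentially long. They make no claim about short training runs or about other noise distributions.

## References

[1] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. ICML, 2024.

[2] A. J. Bray, A. J. McKane. Instanton calculation of the escape rate for activation over a potential barrier driven by colored noise. *Phys. Rev. Lett.* 62, 1989.

[3] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[4] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*, 2nd ed. Springer, 1998.

[5] S. Gadat, F. Panloup, C. Pellegrini. Large deviation principle for invariant distributions of memory gradient diffusions. *Electron. J. Probab.* 18, 2013.

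[6] X. Gao, M. Gürbüzbalaban, L. Zhu. Global convergence of stochastic gradient Hamiltonian Monte Carlo for non-convex stochastic optimization. arXiv:1809.04618.

[7] I. Gitman, H. Lang, P. Zhang, L. Xiao. Understanding the role of momentum in stochastic gradient methods. NeurIPS, 2019.

[8] C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. *Ann. Probab.* 8, 1980.

[9] Y. Lee, J. Zummo, W. B. Wu. A nonlinear time-series theory for constant-step SGD with momentum. arXiv:2610.16034.

[10] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.

[11] K. Liu, L. Ziyin, M. Ueda. Noise and fluctuation of finite learning rate stochastic gradient descent. arXiv:2012.03636.

[12] J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: stability through passive damping. ICLR, 2019.

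[13] S. Mandt, M. Hoffman, D. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR* 18, 2017.

[14] J. Ma, D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. ICLR, 2019.

[15] M. Millonas, M. Dykman. Transport and current reversal in stochastically driven ratchets. *Phys. Lett. A* 185, 1994.

[16] H. Mohammadi, M. Razaviyayn, M. Jovanović. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920.

[17] B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4, 1964.

[18] A. Puhalskii. Large deviation limits of invariant measures. arXiv:2006.16456.

[19] P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361, 2002.

[20] B. Van Scoy, L. Lessard. The speed–robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059.

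# Appendix

## A Local Convergence Rate Proofs

*Proof of Theorem 1.* At curvature $\lambda$, the characteristic polynomial of (1) is

$$P(z)=(z-1)(z-\beta)+t(z-\zeta),\qquad t=\alpha\lambda(1-\nu\beta),\qquad \zeta=\frac{\beta(1-\nu)}{1-\nu\beta}\in[0,\beta].$$

Fix $\rho\in(0,1)$. The roots of a real monic quadratic lie in $|z|\le\rho$ if and only if $P(\rho)\ge0$, $P(-\rho)\ge0$ and $P(0)\le\rho^2$ [16, Lemma 2]. Here these conditions read

$$t(\rho-\zeta)\ge(1-\rho)(\rho-\beta),\qquad t(\rho+\zeta)\le(1+\rho)(\rho+\beta),\qquad t\zeta\ge\beta-\rho^2.\tag{6}$$

Define $s\in[0,\rho]$ by $\nu=s^2/(\rho-(1-\rho)s)$. It increases strictly from $0$ to $\rho$ as $\nu$ goes from $0$ to $1$. We claim that the largest condition number for which rate $\rho$ is attainable is

$$K(\nu,\rho)=\frac{1+\rho}{1-\rho}\cdot\frac{2\rho-(1-\rho)s}{2\rho-(1+\rho)s}.$$

For $\nu=0$ this follows from $P(z)=(z-\beta)(z-1+t)$. So let $\nu>0$, and put $\beta_*=\rho-(1-\rho)s\in[\rho^2,\rho)$.

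**Attainment.** At $\beta=\beta_*$ we have $\nu\beta=s^2$ and $\zeta=(\rho-s)/(1-s)$. At $t_*=(1-\rho)(1-s)$ we get $P(z)=(z-\rho)^2$. Since $0\le\zeta<\rho$, the first and third conditions in (6) hold for all $t\ge t_*$. The second holds exactly for $t\le Kt_*$. Choosing $\alpha$ so that $t=t_*$ at $\lambda=\mu$ gives (3). The same parameters also work for $\nu=0$.

**The case $\beta\le\beta_*$.** The first condition at $\mu$ and the second at $L$ give

$$\kappa\le\kappa_1(\beta)=\frac{1+\rho}{1-\rho}\cdot\frac{\rho+\beta}{\rho-\beta}\cdot\frac{\rho-\zeta}{\rho+\zeta}.$$

Since $\beta(1-\beta)\,d\zeta/d\beta=\zeta(1-\zeta)$,

$$\beta(1-\beta)\frac{d}{d\beta}\log\kappa_1=2\rho\,[k(\beta)-k(\zeta)],\qquad k(y)=\frac{y(1-y)}{\rho^2-y^2}.$$

The numerator of $k'$ is $(y-\rho^2)^2+\rho^2(1-\rho^2)>0$. Hence $\kappa_1(\beta)\le\kappa_1(\beta_*)=K$.

**The case $\beta>\beta_*$.** The third condition forces $\zeta>0$, so $\nu<1$ and $\beta_*>\rho^2$. Together with the second condition, it gives

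$$\kappa\le\kappa_2(\beta)=\frac{(1+\rho)(1-\nu)\beta(\rho+\beta)}{[\rho(1-\nu\beta)+(1-\nu)\beta]\,(\beta-\rho^2)}.$$

The numerator minus $K$ times the denominator is a polynomial in $\beta$ of degree at most two. It is positive at $\rho^2$ and zero at $\beta_*$. It is negative at $1$, because $\kappa_2(1)=1/(1-\rho)<K$. So it is negative on $(\beta_*,1]$, which proves the claim.

**Conclusion.** The function $K$ is continuous, and by the claim it is nondecreasing in $\rho$. It increases strictly in $\nu$, from $\frac{1+\rho}{1-\rho}$ to $\big(\frac{1+\rho}{1-\rho}\big)^2$. Therefore $K(\nu,R^*)=\kappa$, the rate $R^*$ lies in the stated interval, and it decreases strictly in $\nu$.

For $\rho$ in that interval, $K(\nu,\rho)=\kappa$ holds for exactly one $\nu$. Solving for $s$ gives

$$s=\frac{2\rho[\kappa(1-\rho)-(1+\rho)]}{(1-\rho^2)(\kappa-1)},$$

and substituting into the definition of $s$ shows that this $\nu$ is given by (2). For fixed $\nu$, the solutions $\rho$ form an interval and are roots of a nonzero polynomial. So there is only one.

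Finally, as $\kappa\to\infty$ we have $R^*\to1$ and $s\to\sqrt\nu$. The stated limit follows from $K(\nu,R^*)=\kappa$. ∎

## B Stationary Distribution Proofs

We normalize $F_*=0$. The letters $c,C$ denote positive constants that do not depend on $\alpha$ and may change from line to line. We write $\|\cdot\|$ for the $L^2$ norm and use a hat for the unitary Fourier transform.

### B.1 The friction

**Lemma 1.** *There are finitely many $a_j,b_j>0$ such that*

$$G(\omega)=1+\sum_j\frac{a_j\omega^2}{\omega^2+b_j^2}.$$

*In particular, $G$ is a bounded, concave, nondecreasing function of $\omega^2$, and $|M|\ge G\ge1$. Moreover, $|M(\omega)-1|\le C|\omega|$, and (5) holds.*

*Proof.* The function $h(s)=\nu_0+\sum_{i\ge1}\nu_i\gamma_i/(s+\gamma_i)$ has negative derivative on the real line away from its poles, unless $m=0$, when there is nothing to prove. It has one zero between any two consecutive poles. If $\nu_0>0$, it has one more to the left of all the poles. By counting degrees, these points $-b_j$ are all its zeros. Partial fractions and $h(0)=1$ give

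$$\frac1{h(s)}=1+a_0s+\sum_j\frac{a_js}{s+b_j},\qquad a_j=-\frac1{b_jh'(-b_j)}>0,$$

with $a_0$ real. Now set $s=\mathrm i\omega$. Expanding $1/h$ at zero gives (5). ∎

### B.2 Controlled dynamics

Let $z=(x,d_1,\dots,d_m)$. A *path* is a solution of

$$\dot x=-\sum_{i=0}^m\nu_id_i,\qquad \dot d_i=\gamma_i(g-d_i)\quad(i\ge1),\qquad d_0=g=\nabla F(x)+u,\tag{7}$$

with a control $u\in L^2$. Its *cost* is $\frac14\|u\|^2$. Let $V_T(z,z')$ be the infimum of the costs of paths from $z$ to $z'$ of duration $T$. The function $V=\inf_{T>0}V_T$ satisfies the triangle inequality.

Let $\Phi_t$ be the flow with $u=0$. We identify a critical point $p$ of $F$ with the equilibrium $(p,0)$. Direct differentiation shows that the energy

$$\mathcal E(z)=F(x)+\sum_{i=1}^m\frac{\nu_i}{2\gamma_i}|d_i|^2$$

satisfies

$$\frac{d\mathcal E}{dt}=\frac{|u|^2}4-\sum_{i=0}^m\nu_i\Big|d_i-\frac u2\Big|^2.\tag{8}$$

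Thus a path from $z$ that visits $z'$ costs at least $\mathcal E(z')-\mathcal E(z)$.

**Lemma 2.**

*(a) $V_T$ is finite and continuous, and $V_T(z,z')=0$ exactly when $z'=\Phi_Tz$. For critical $p$, the functions $V(\cdot,p)$ and $V(p,\cdot)$ are continuous.*

*(b) If $\mathcal E(\Phi_Tz)=\mathcal E(z)$ for some $T>0$, then $z$ is an equilibrium. Every orbit of $\Phi$ converges to an equilibrium.*

*(c) Let $p$ be a local minimum. Then $V(p,z)>0$ for $z\ne p$. If $q\ne p$ is critical and $V(q,p)=0$, then $F(p)<F(q)$.*

*(d) For every critical $q$ there is a local minimum $p$ with $V(q,p)=0$.*

*Proof.* (a) Regard $g$ as the input, and put $y=x-\sum_{i\ge1}\nu_id_i/\gamma_i$. Then $\dot y=-g$. The system for $(y,d_1,\dots,d_m)$ is linear and diagonal, with distinct rates $0,-\gamma_1,\dots,-\gamma_m$ and nonzero input coefficients. Hence it is controllable.

Moving the endpoints of a path by $\delta$ therefore requires a change of $g$, and so of $u=g-\nabla F(x)$, of norm at most $C_T\delta$. Thus $\sqrt{V_T}$ is Lipschitz. Its zeros are identified by Gronwall's inequality. A path to or from $p$ can be prolonged by resting at $p$, and its other endpoint can then be corrected within one unit of time. This gives the last claim.

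(b) By (8), constant energy forces $d_i=0$ whenever $\nu_i>0$. Then $g=0$ by (7). Convergence follows from LaSalle's principle, because $\mathcal E$ is coercive and there are finitely many equilibria.

(c) Critical points are isolated, so $p$ is a strict local minimum of $\mathcal E$. The paths in question cross a small sphere around $p$ on which $\mathcal E\ge F(p)+\delta$ for some $\delta>0$. Apply (8).

(d) If $q$ is not a local minimum, take $x_k\to q$ with $F(x_k)<F(q)$. Along a subsequence, the orbits of $(x_k,0)$ have a common limit $q'$. Then $F(q')<F(q)$, and $V(q,q')=0$ by (a). Repeating this step finitely many times leads to a local minimum. ∎

The next lemma bounds the cost of climbing by reversing a descent in time.

**Lemma 3.** *Let $p,q$ be critical points.*

*(a) Let $x:\mathbb R\to\mathbb R^n$ be a locally absolutely continuous curve with $x(-\infty)=p$ and $x(+\infty)=q$. Put $v=\dot x$ and $f=\nabla F(x)$. If $v$, $f$ and $M\hat v$ are in $L^2$, then $V(p,q)\le\frac14\|M\hat v+\hat f\|^2$.*

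*(b) If $V(q,p)=0$ and $\Delta=F(q)-F(p)>0$, then $V(p,q)\le G(L)\Delta$.*

*Proof.* (a) Define $g$ by $\hat g=-M\hat v$, and let $d_i(t)=\gamma_i\int_{-\infty}^te^{-\gamma_i(t-s)}g(s)\,ds$. These functions solve (7) with $u=g-f$, and $d_i(t)\to0$ as $t\to\pm\infty$ for $i\ge1$. Apply Lemma 2(a) at both ends.

(b) Take paths from $q$ to $p$ with $\|u\|\to0$, and extend them to $\mathbb R$ by resting. They satisfy $M\hat v+\hat f=-\hat u$. Hence

$$\Delta=-\int\langle f,v\rangle\,dt=\int G|\hat v|^2\,d\omega+\int\langle u,v\rangle\,dt.$$

Since $G\ge1$, the norm $\|v\|$ stays bounded, and $\int G|\hat v|^2\to\Delta$. Applying (a) to the reversed curve $x(-t)$ gives

$$V(p,q)\le\tfrac14\|\overline M\hat v-\hat f\|^2=\tfrac14\|2G\hat v+\hat u\|^2 .$$

Put $w=-\hat f/M=\hat v+\hat u/M$, so that $\|w-\hat v\|\to0$. Because $G$ is bounded,

$$\int G|w|^2=\Delta+o(1),\qquad V(p,q)\le\int G^2|w|^2+o(1).$$

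We also have $G\le|M|^2$ and $|\dot f|\le L|v|$ almost everywhere. Therefore

$$\int\omega^2G|w|^2\le\|\dot f\|^2\le L^2\|v\|^2\le L^2\Delta+o(1).$$

Under the probability density proportional to $G|w|^2$, the mean of $\omega^2$ is thus at most $L^2+o(1)$. By Lemma 1 and Jensen's inequality, the mean of $G$ is at most $G(L)+o(1)$. This proves (b). ∎

### B.3 Large deviations of the stationary distribution

Write (7) as $\dot z=b(z)+Qu$, and let $S(z)=|\nabla F(x)|^2+\sum_{i\ge1}|d_i|^2$. For $z^k=(x^k,d_1^{k-1},\dots,d_m^{k-1})$, iteration (4) has the form

$$z^{k+1}=z^k+\alpha b_\alpha(z^k)+\alpha Q_\alpha\xi^k,\tag{9}$$

where $|b|\le C\sqrt S$, $|b_\alpha-b|\le C\alpha\sqrt S$ and $Q_\alpha=Q+O(\alpha)$.

**Lemma 4.** *For small $\alpha$, the chain (9) has a unique stationary law $\pi_\alpha$, and $\int e^{c\mathcal E/\alpha}d\pi_\alpha\le e^{C/\alpha}$.*

*Proof.* Let $W=\mathcal E+\varepsilon F(y)\ge\mathcal E$, with $y$ as in the proof of Lemma 2. Along $\Phi$,

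$$\frac d{dt}F(y)=-\langle\nabla F(y),\nabla F(x)\rangle\le-\tfrac12|\nabla F(x)|^2+\tfrac12L^2|x-y|^2.$$

Together with (8), this gives $\langle\nabla W,b\rangle\le-cS$ for a small fixed $\varepsilon$. Also, $\nabla W$ is Lipschitz and $|\nabla W|^2\le CS$. So for small $\alpha$,

$$W(z^{k+1})\le W(z^k)-c\alpha S(z^k)+\alpha\langle\nabla W(z^k),Q_\alpha\xi^k\rangle+C\alpha^2|\xi^k|^2.$$

For a small fixed $a>0$, the Cauchy–Schwarz inequality and Gaussian moment generating functions yield

$$\mathbf E\big[e^{aW(z^{k+1})/\alpha}\mid z^k=z\big]\le e^{aW(z)/\alpha-cS(z)+C\alpha}\le(1-c')e^{aW(z)/\alpha}+e^{C/\alpha},$$

with $c'>0$ independent of $\alpha$. The last step uses that $S$ is bounded away from zero outside a compact set. The chain is Feller, so the Krylov–Bogoliubov argument and Fatou's lemma give a stationary law with the stated bound.

For uniqueness, use the coordinates $x-\sum_{i\ge1}\nu_i\beta_id_i/\gamma_i$ and $d_1,\dots,d_m$. In them, (4) is a diagonal recursion driven by $g^k$, with distinct multipliers $1,\beta_1,\dots,\beta_m$ and nonzero input coefficients. Given $z^0$, the state $z^{m+1}$ is therefore a surjective affine function of $(g^0,\dots,g^m)$. That vector has an everywhere positive density. So all $(m+1)$-step transition laws are equivalent to Lebesgue measure, which implies uniqueness. ∎

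In particular, $F$ is uniformly integrable under the laws $\pi_\alpha$, and these laws are exponentially tight. Put $\tau=\alpha\sigma^2/2$.

*Proof of Proposition 1.* By rotation it suffices to take $n=1$ and $F=\lambda x^2/2$. The linear drift $b$ is stable by Lemma 2(b). By the Lyapunov equation for (9), the stationary covariance divided by $\tau$ converges to that of $dz=b(z)dt+\sqrt2\,Q\,dB$, where $B$ is Brownian motion. The frequency response from noise to $x$ is $-1/(\lambda+\mathrm i\omega M)$. Hence

$$\theta(\lambda)=\frac\lambda\pi\int_{\mathbb R}\frac{d\omega}{|\lambda+\mathrm i\omega M(\omega)|^2}.$$

For QHM, the standard integral for a second-order filter gives the stated formula.

In general, with $h$ as in Lemma 1, the function $1/(s+\lambda h(s))$ is analytic in $\operatorname{Re}s\ge0$ and is asymptotic to $1/s$ at infinity. Its real part on the imaginary axis, which is $\lambda G/|\lambda+\mathrm i\omega M|^2$, therefore integrates to $\pi$. So $\theta(\lambda)$ is an average of $1/G$. As $\lambda\to\infty$, the averaging density tends to zero uniformly on bounded sets, and so $\theta(\lambda)\to1/G(\infty)$. ∎

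All large deviation principles (LDPs) below have speed $1/\tau$. We use these standard facts from [3, Chapters 4 and 5]:

- An exponentially tight sequence of laws on a Euclidean space has a subsequence that satisfies an LDP with a good rate function.
- The process $\sqrt{2\tau}B$ satisfies an LDP in $C[0,T]$ with good rate $\frac14\|\dot w\|^2$.
- Rate functions add for independent, exponentially tight families.
- LDPs with good rates pass to continuous images, with the rate minimized over preimages, and to exponentially equivalent families.

**Lemma 5.** *Every sequence $\alpha\to0$ has a subsequence along which $\pi_\alpha$ satisfies an LDP with a good rate function $I$. Along it, for every $T>0$, the stationary pair $(z^0,z^{\lfloor T/\alpha\rfloor})$ satisfies an LDP with good rate*

$$J_T(z,z')=I(z)+V_T(z,z').$$

*Moreover:*

*(a) $I$ is finite, and $I(z')\le I(z)+V(z,z')$.*

*(b) For all $z_0$ and $T$ there are $z_1,z_2,\dots$ with $I(z_k)=J_T(z_{k+1},z_k)$. This sequence accumulates at an equilibrium $r$ with $I(r)+V(r,z_0)\le I(z_0)$.*

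*Proof.* The subsequence exists by Lemma 4. Realize $\alpha\xi^k$ as the increment of $w=\sqrt{2\tau}B$ over $[k\alpha,(k+1)\alpha]$. The pair is then a function $\Psi_\alpha(z^0,w)$.

Let $\Psi$ be the corresponding continuous map for the equation $z(t)=z^0+\int_0^tb(z)\,ds+Qw(t)$. By Gronwall's inequality, $\Psi_\alpha(Y_\alpha)\to\Psi(Y)$ whenever $Y_\alpha\to Y$. So for each $\delta>0$, every compact level set of the rate of $(z^0,w)$ has a neighborhood on which $|\Psi_\alpha-\Psi|<\delta$ for small $\alpha$. Thus $\Psi_\alpha(z^0,w)$ and $\Psi(z^0,w)$ are exponentially equivalent, which gives the LDP for the pair.

Both marginals of the pair equal $\pi_\alpha$. Hence $I(z')=\min_zJ_T(z,z')$. This proves (a) and produces the sequence in (b).

That sequence stays in the compact set $\{I\le I(z_0)\}$, and the costs $\varepsilon_k=V_T(z_{k+1},z_k)$ are summable. Since $\mathcal E(z_k)\le\mathcal E(z_{k+1})+\varepsilon_k$, the bounded sequence $\mathcal E(z_k)$ converges. Any accumulation point of $(z_{k+1},z_k)$ therefore has the form $(r,\Phi_Tr)$ with $\mathcal E(\Phi_Tr)=\mathcal E(r)$. By Lemma 2(b), $r$ is an equilibrium. Finally,

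$$I(z_k)+V(r,z_0)\le I(z_0)+V(r,z_k).$$

Let $z_k\to r$ along a subsequence, and use the lower semicontinuity of $I$. ∎

From now on, $I$ denotes any such subsequential rate function. The next lemma is a form of the flux balance in [18].

**Lemma 6.** *Partition the critical points into nonempty sets $\mathcal A$ and $\mathcal B$. Suppose that $V(r,r')>0$ for all $r\in\mathcal A$ and $r'\in\mathcal B$. Then*

$$\min_{r\in\mathcal A,\,r'\in\mathcal B}\big[I(r)+V(r,r')\big]\le\min_{p\in\mathcal B,\,q\in\mathcal A}\big[I(p)+V(p,q)\big].$$

*Proof.* Denote the right-hand side by $\Lambda$. The function $\psi(z)=\min_{r'\in\mathcal B}V(z,r')$ is continuous and nondecreasing along $\Phi$. Fix $0<\delta<\min_{\mathcal A}\psi$, and let $O=\{\psi>\delta\}$.

An orbit starting in $\overline O$ converges to an equilibrium with $\psi\ge\delta$, which must belong to $\mathcal A$. So the orbit eventually enters $O$ and stays there. By compactness, there is a $T$ with

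$$\Phi_T\big(\overline O\cap\{I\le\Lambda\}\big)\subset O.\tag{10}$$

Let $\Lambda'=\inf\{J_T(z,z'):z\notin\overline O,\ z'\in\overline O\}$. Take a nearly optimal path from $\mathcal B$ to $\mathcal A$, prolong it by resting, and sample it at multiples of $T$. One of the resulting steps enters $\overline O$, so Lemma 5(a) gives $\Lambda'\le\Lambda$. By continuity of $V_T$, the number $\Lambda'$ is also the infimum of $J_T$ over the open set $(\overline O)^c\times O$.

By stationarity, the pair in Lemma 5 lies in $O^c\times O$ and in $O\times O^c$ with equal probabilities. The LDP lower and upper bounds therefore give $z_0\in\overline O$ and $z'\notin O$ with $J_T(z_0,z')\le\Lambda'$. By (10), $z'\ne\Phi_Tz_0$. Hence $I(z_0)<\Lambda'$.

The sequence from Lemma 5(b) cannot leave $\overline O$. Indeed, $z_k\in\overline O$ and $z_{k+1}\notin\overline O$ would give $\Lambda'\le I(z_k)\le I(z_0)$. Its equilibrium $r$ thus belongs to $\mathcal A$. Since $\psi(z')\le\delta$,

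$$I(r)+\psi(r)\le I(r)+V(r,z_0)+V_T(z_0,z')+\delta\le\Lambda+\delta.$$

Let $\delta\to0$. ∎

**Lemma 7.** *Let $\Omega$ be a component of $\{F<h\}$, and let $p\notin\Omega$ and $q\in\Omega$ be critical. Then some local minimum $r\in\Omega$ satisfies*

$$I(r)+h-F(r)\le I(p)+V(p,q).\tag{11}$$

*Moreover, $I$ vanishes only at local minima.*

*Proof.* By (8), leaving $\Omega$ from a critical point $r\in\Omega$ costs at least $h-F(r)>0$. Apply Lemma 6 with $\mathcal A$ the set of critical points in $\Omega$. This gives a critical $r\in\Omega$ that satisfies (11). Choose one with the smallest value $F(r)$.

Suppose $r$ is not a local minimum. By Lemma 2(c,d), there is a lower local minimum $q'$ with $V(r,q')=0$, and necessarily $q'\in\Omega$. Apply the first step to the pair $(r,q')$ and the component of $\{F<F(r)\}$ that contains $q'$. We obtain a critical $r'\in\Omega$ with $F(r')<F(r)$ and

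$$I(r')+F(r)-F(r')\le I(r).$$

Then $r'$ also satisfies (11), a contradiction.

The same step shows that $I(r)>0$ at every critical point $r$ that is not a local minimum. If $I(z)=0$, Lemma 5(b) gives an equilibrium $r$ with $I(r)=V(r,z)=0$. So $r$ is a local minimum, and $z=r$ by Lemma 2(c). ∎

### B.4 Proof of Theorem 2

Choose a sequence $\alpha\to0$ that attains $e(F)$, and pass to a subsequence as in Lemma 5. For a local minimum $p$, define

$$D(p)=I(p)+H-F(p).$$

**Claim.** *For every nonempty proper subset $\mathcal S$ of the local minima, there are local minima $p\in\mathcal S$ and $r\notin\mathcal S$ with $D(r)\le G(L)D(p)$.*

Color the minima in $\mathcal S$ red and the others blue. Let $h\le H$ be the infimum of the levels $h'$ at which some component of $\{F<h'\}$ contains both colors. No component of $\{F<h\}$ contains both, since a connecting curve would have maximum below $h$. Choose $h'>h$ with no critical value in $(h,h']$, and a curve in $\{F<h'\}$ from a red minimum to a blue one.

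We first show that some critical $q$ with $F(q)\le h$ reaches both colors at zero cost. For $x$ on the curve, let $q(x)$ be the limit of the orbit of $(x,0)$. Then $F(q(x))\le h$. If no such $q$ exists, Lemma 2(d) shows that each $q(x)$ reaches exactly one color. Assign that color to $x$.

Suppose $x_k\to x$ on the curve, with $q(x_k)=q'$ for all $k$. Then $V(\Phi_t(x_k,0),q')=0$ for every $t$. Letting $k\to\infty$ and then $t\to\infty$ gives $V(q(x),q')=0$. So $x$ and $x_k$ have the same color. Since there are finitely many critical points, the color is locally constant along the curve. But its endpoints have different colors, a contradiction.

Hence $V(q,p)=V(q,p')=0$ for some critical $q$ with $F(q)\le h$, some red $p$ and some blue $p'$. By Lemma 2(c), $q$ is not a local minimum, and $F(p),F(p')<F(q)$. Lemma 3(b) gives

$$V(p,p')\le V(p,q)\le G(L)\,(h-F(p)).$$

Apply Lemma 7 to the component of $\{F<h\}$ that contains $p'$. It gives a blue minimum $r$ with

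$$I(r)+h-F(r)\le I(p)+G(L)\,(h-F(p)).$$

Adding $H-h\ge0$ and using $G(L)\ge1$ proves the claim.

Now let $p_0$ be a local minimum with $I(p_0)=0$. Start from $\mathcal S=\{p_0\}$ and use the claim to add one minimum at a time. After $N-1$ steps, every local minimum $r$ satisfies $D(r)\le G(L)^{N-1}D(p_0)$. Taking $r$ to be a global minimum gives

$$H-F_*\le G(L)^{N-1}\,(H-F(p_0)).$$

Along the subsequence, $\pi_\alpha$ concentrates on $\{I=0\}$. By Lemma 7, this set consists of such points $p_0$. Uniform integrability of $F$ completes the proof. ∎

## C Lower Bound Proofs

Assume $\chi>0$, so that $m\ge1$. Define

$$\varphi(y)=\begin{cases}0,&y\le0,\\ y^2/2,&0\le y\le1,\\ 1-(2-y)^2/2,&1\le y\le2,\\ 1,&y\ge2.\end{cases}$$

The function $D\varphi(x\sqrt{\ell/D})$ is a *ramp* of height $D$ and curvature $\ell$. Its derivative is $\ell$-Lipschitz, and it rises over an interval of length $2\sqrt{D/\ell}$.

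### C.1 The cost of one ramp

Consider (7) with the objective $U(x)=\varphi(\sqrt L\,x)$. Let $\Gamma(L)$ be the infimum of the costs of paths that start with $x\le0$ and $d_1=\dots=d_m=0$, and reach $x=2/\sqrt L$. It is finite by controllability, and $\Gamma(L)\ge1$ by (8). By scaling, the corresponding infimum for a ramp of height $D$ is $\Gamma(L)D$.

**Lemma 8.**

*(a) If $\nu_0>0$, then $\Gamma(L)\ge1/\nu_0-C/\sqrt L$, with $C$ independent of $L$.*

*(b) As $L\to0$, $\Gamma(L)\ge1+\chi L^2-o(L^2)$.*

*Proof.* (a) Consider a path of cost at most $1/\nu_0$. Since $U'\ge0$, the equation for $d_i$ and the Cauchy–Schwarz inequality give $d_i\ge-\sqrt{\gamma_i/2}\,\|u\|$ for $i\ge1$. Hence

$$\dot x\le-\nu_0\,(U'(x)-C_0+u)$$

for a constant $C_0>0$ independent of $L$. With $k=\max\{U'-C_0,0\}$, it follows that

$$k(x)\dot x\le-\nu_0\,k(x)\,(k(x)+u)\le\nu_0u^2/4.$$

The left side integrates to $\int_0^{2/\sqrt L}k\ge1-2C_0/\sqrt L$. This proves (a).

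(b) Multiply $x$ by $\sqrt L$ and time by $L$, and divide $g$, $d_i$ and $u$ by $\sqrt L$. The cost is unchanged and the objective becomes $\varphi$. The buffer equations become

$$g-d_i=(L/\gamma_i)\,\dot d_i.\tag{12}$$

This also holds for $i=0$, with right side zero. Put $v=\dot x=-\sum_{i=0}^m\nu_id_i$. By (8), any path that climbs the ramp satisfies

$$\tfrac14\|u\|^2\ge1+\|v+u/2\|^2+\sum_{i=0}^m\nu_i\|d_i+v\|^2.\tag{13}$$

Suppose that along some sequence $L\to0$ there are such paths with cost at most $1+\chi'L^2$, where $\chi'<\chi$. Shift time so that $x(0)=1$, stop each path at its first time $T_L>0$ with $x=2$, and extend it to the past by resting.

By (13), $u$ and $v$ are bounded in $L^2$, so the functions $x$ are uniformly Hölder continuous. Pass to a subsequence with $T_L\to T_*\in(0,\infty]$. We may assume that, on $(-\infty,T_*)$, we have $x\to x_*$ locally uniformly, while $v\rightharpoonup v_*=\dot x_*$ and $u\rightharpoonup u_*$ weakly on compact intervals.

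By (13), $u_*=-2v_*$ and $d_i\rightharpoonup-v_*$ for $i\ge1$. By (12) with $i=1$, the function $g=\varphi'(x)+u$ also tends to $-v_*$ in distributions. Therefore

$$\dot x_*=\varphi'(x_*),\qquad x_*(0)=1.$$

This solution does not reach $2$ in finite time, so the uniform Hölder bound forces $T_*=\infty$. Since $|\varphi''|=1$ almost everywhere on $(0,2)$,

$$\|\dot v_*\|^2=\|v_*\|^2=\int_0^2\varphi'=1.$$

Let $\bar t=\sum_{j=0}^m\nu_j/\gamma_j$. By (12), in the sense of distributions,

$$\frac{d_i+v}{L}=\sum_{j=0}^m\frac{\nu_j}{\gamma_j}\dot d_j-\frac{\dot d_i}{\gamma_i}\ \longrightarrow\ \Big(\frac1{\gamma_i}-\bar t\Big)\dot v_*.$$

Lower semicontinuity of the $L^2$ norm in (13) now gives

$$\chi'\ge\sum_{i=0}^m\nu_i\Big(\frac1{\gamma_i}-\bar t\Big)^2=\chi,$$

a contradiction. ∎

### C.2 A chain of wells

**Lemma 9.** *Let $N\ge2$ and $1<a<\Gamma(L)$. There is a piecewise quadratic $F:\mathbb R\to\mathbb R$ that satisfies Assumption 1 with constant $L$ and has $N$ local minima, with $F_*=0$ and $H=1$. Its worst local minimum has value $1-a^{-(N-1)}$, and $\pi_\alpha$ converges to the point mass there.*

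*Proof.* Let $D_j=a^{j-N}$, and take a small $\ell\in(0,L)$. We construct $F$ with critical points

$$p_1<q_1<p_2<\dots<q_{N-1}<p_N,\qquad F(p_j)=1-D_j,\qquad F(q_j)=1.$$

From $p_j$ to $q_j$, let $F$ rise along a ramp of height $D_j$ and curvature $L$. From $q_j$ to $p_{j+1}$, let it fall along a reflected ramp of height $D_{j+1}$ and curvature $\ell$. Continue with a parabola of curvature $\ell$ to the left of $p_1$, and one of curvature $L$ to the right of $p_N$. Then Assumption 1 holds, $F_*=0$ and $H=1$.

Fix $j<N$. The constants below do not depend on $\ell$.

**Crossing to the left.** Apply Lemma 3(a) to the solution of $\dot x=F'(x)$ that runs from $p_{j+1}$ to $q_j$. For this curve, $v=f$, $\|v\|^2=D_{j+1}$ and $\|\dot v\|\le\ell\|v\|$. Since $|M-1|\le C|\omega|$, we get $V(p_{j+1},q_j)\le(1+C\ell)^2D_{j+1}$.

An orbit started at rest just to the left of $q_j$ has energy below $1$, so it converges to $p_j$. Thus $V(q_j,p_j)=0$, and

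$$V(p_{j+1},p_j)\le(a+o(1))D_j\qquad\text{as }\ell\to0.\tag{14}$$

**Crossing to the right.** Take a path from a critical point $r\le p_j$ to a critical point $r'\ge q_j$, and suppose its cost is at most $\Gamma(L)D_j$. Stop it at the first time $t_1$ with $x=q_j$. Write $d=(d_1,\dots,d_m)$. By (8), $\|d\|^2+\|\dot x\|^2\le C$.

Put $\varepsilon=\ell^{1/3}$. Let $t_0$ be the last time before $t_1$ at which both $x\le p_j$ and $|d|\le\varepsilon$. Such a time exists because the initial state qualifies. After $t_0$, the path spends at most $C/\varepsilon^2$ units of time in $\{x\le p_j\}$. By the Cauchy–Schwarz inequality, it travels a distance at most $C/\varepsilon$ there.

Since the path must reach $q_j$, we have $x\ge p_j-C/\varepsilon$ throughout $[t_0,t_1]$. The piece of curvature $\ell$ to the left of $p_j$ has length at least $c\ell^{-1/2}$. So for small $\ell$, the path stays within that piece whenever $x\le p_j$, and there $|F'(x)|\le C\ell/\varepsilon$.

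On $[t_0,t_1]$, replace $F$ by the single ramp from $p_j$ to $q_j$, extended by constants. The same trajectory solves (7) for this objective after a change of control of norm $O(\ell/\varepsilon^2)=O(\ell^{1/3})$. By controllability, its initial state can be reached from rest at $x(t_0)$ at cost $O(\varepsilon^2)$. The definition of $\Gamma$ now gives

$$V(r,r')\ge(\Gamma(L)-o(1))D_j\qquad\text{as }\ell\to0.\tag{15}$$

**Selection.** By (14) and (15), we can fix $\ell$ so small that $V(r,r')>V(p_{j+1},p_j)$ for all $j<N$ and all critical $r\le p_j$, $r'\ge q_j$. Let $I$ be any subsequential rate function. Apply Lemma 6 with $\mathcal A$ the set of critical points in $(-\infty,p_j]$. For some such $r,r'$,

$$I(p_{j+1})\ge I(r)+V(r,r')-V(p_{j+1},p_j)>0.$$

By Lemma 7, $I$ vanishes only at $p_1$. This holds for every subsequential rate function, so $\pi_\alpha$ converges to the point mass at $(p_1,0)$. ∎

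### C.3 Proof of Theorem 3

Lemma 9 and uniform integrability give

$$e_N(L)\ge1-\Gamma(L)^{-(N-1)}\qquad\text{for all }N\ge2.$$

Let $c(L)=\min\{1,\log\Gamma(L)/\log G(L)\}$. For $0\le c\le1$ and $t\ge0$, concavity gives $1-e^{-ct}\ge c(1-e^{-t})$. Together with Theorem 2, this places the ratio in Theorem 3 in the interval $[c(L),1]$.

Lemma 8(b) and (5) show that $c(L)\to1$ as $L\to0$. If $\nu_0>0$, Lemma 8(a) and $G(\infty)=1/\nu_0$ show the same as $L\to\infty$.

Finally, choose $L_0$ such that $c(L)\ge\frac12$ for $L\le L_0$. For $L>L_0$ we have $e_N(L)\ge e_N(L_0)$ and $G(L)\le G(\infty)$. The same concavity bound shows that the ratio is then at least $\log G(L_0)/(2\log G(\infty))>0$. ∎

Corollary 1 follows by inserting $G(\infty)=1/(1-\nu)$ and $\log G(L)=(1+o(1))\,\nu(1-\nu)\eta^2$ into Theorems 2 and 3.
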